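# The Delay-Constrained Stability Region under Peak Link Capacities: Undecidable for Divisible Traffic, EXPTIME-Complete for Whole Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time services require a prescribed fraction of their traffic to arrive before a deadline. When link capacities hold only on average, a linear program describes the traffic that a network can support. We show that no algorithmically checkable description exists in general when capacities hold in every slot, and we determine where the difficulty begins. Consider a single-destination network with finitely supported arrivals that are i.i.d. over time, lifetimes at most $L$, and a rational reliability level $\gamma\in(0,1]$. If $L=1$, or if $L=2$ and $\gamma=1$, membership in the stability region is decidable in polynomial time. For every other pair $(L,\gamma)$, it is undecidable for divisible traffic, already on one fixed network, and EXPTIME-complete for whole packets. For $L\ge2$, approximating the best reliability to inverse-polynomial accuracy is PSPACE-hard. We also construct a network with $L=3$ whose divisible traffic can be served without losing anything, but not by any computable policy. These constructions use arrivals that are correlated across nodes. For divisible traffic with $L=6$ and $\gamma<1$, undecidability persists with independent Bernoulli and constant sources.

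## I. Introduction

Industrial control, augmented reality and other interactive services generate data that are useful for only a few time slots. An operator who carries such a service over a distributed cloud network promises that a given fraction of the traffic, the *reliability level*, will be delivered on time. Two questions precede that promise:

- *Which traffic can the network support at a given reliability level?*
- *Which control policy supports it?*

Without deadlines, the answers are a flow polytope and the back-pressure policy [2], [3]. Cai, Llorca, Tulino and Molisch [1] extended both answers to deadlines, provided that link capacities are imposed on average. Their main target, called $\mathscr P_0$, imposes capacities in every slot. They defined its *delay-constrained stability region*, observed that it depends on the whole arrival distribution, and proposed a heuristic controller. They left the region uncharacterized.

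This paper shows that the region cannot be characterized in the usual sense. The obstruction already appears with one destination, reliable links, a known arrival distribution, and packets that live for two slots.

### A. Related Work

Exact timely-throughput regions are known for single-hop systems with synchronized frames [4]. For more general single-hop packet traffic, they are given by Markov decision processes of exponential size [5]. In multi-hop networks, exact results concern average resource constraints [1], [6]. Under peak constraints, the relaxed solutions are nearly optimal for suitably concentrated arrivals and large capacities [6], [7]. Recent work also applies reinforcement learning [8]. None of these results decides whether an exact characterization is possible.

The closest hardness result is that of Papadimitriou and Tsitsiklis [9], who proved that optimal control of closed multiclass queueing networks is EXPTIME-complete. Gamarnik and Katz [10] proved that stability of a multiclass network under a *given* priority policy is undecidable, using unbounded queues as counters. Undecidability is also known for partially observed control [11], and NP-hardness was recently shown for dynamic matching with abandonment [12]. Our setting has bounded queues, full observation, one destination and a free choice of policy. For divisible traffic it is even a convex problem.

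We borrow four ideas:

- Encoding Diophantine equations by matrix products is known [14].
- Rote [13] obtained undecidability for a fixed probabilistic automaton by varying only its initial vector.
- Appendix B uses Shen's form of the interactive proof for PSPACE [16].
- Appendix C is in the spirit of Itai's simulation of linear programs by two-commodity flows [15].

### B. Contributions

Our contributions are the following. All concern one destination and finitely supported arrivals that are i.i.d. over time.

1. We classify the membership problem for every lifetime bound $L$ and rational reliability level $\gamma$. It is polynomial for $L=1$ and for $(L,\gamma)=(2,1)$. Otherwise it is undecidable for divisible traffic and EXPTIME-complete for whole packets (Theorem 1).
2. We prove that, for divisible traffic with $L=3$, a lossless policy can exist while no computable one does (Theorem 2). The optimal cost also admits no multiplicative approximation (Corollary 1).
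3. We show that approximating the best reliability to inverse-polynomial accuracy is PSPACE-hard for every $L\ge2$ (Theorem 3).
4. The hardness results above use arrivals that are correlated across nodes. For divisible traffic with $L=6$ and $\gamma<1$, we prove undecidability with independent sources as well (Theorem 4).

The main tool is a *register network*, in which any optimal controller is forced to satisfy a prescribed system of linear inequalities.

Sections II and III give the model and the main theorem. Section IV treats the tractable cases. Section V constructs the register network, and Section VI applies it. Section VII contains extensions, and Section VIII concludes.

**Table I. Notation**

| Symbol | Description |
|---|---|
| $d$; $C_{ij}$, $e_{ij}$ | Destination; capacity and unit cost of link $(i,j)$ |
| $L$; $f_{\mathbf a}$, $\boldsymbol\lambda$ | Maximum lifetime; arrival law and its mean |
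| $\gamma$, $\gamma^\star$; $\Lambda_0$ | Required and best reliability; stability region |
| $z(t)$, $\xi(t)$ | Variables and input letter of a constraint system |
| $S_c$, $m_c$, $b_c$ | Literals, size and bound of constraint $c$ |
| $\kappa_w$, $q_w(t)$ | Size and content of register $w$ |

## II. System Model

We use the single-commodity model of [1].

### A. Network Model

The network is a directed graph with a destination $d$. Crossing a link takes one slot. Link $(i,j)$ carries at most $C_{ij}$ units per slot, at cost $e_{ij}$ per unit.

With *divisible traffic*, flows are nonnegative reals, as in the optimization problems of [1]. With *whole packets*, all capacities, arrivals and flows are integers.

### B. Arrival Model

In slot $t$, an amount $a_i^{(l)}(t)$ of traffic with lifetime $l\in\{1,\dots,L\}$ is born at node $i\ne d$. It may be transmitted in the same slot, which shifts the arrival index of [1] by one. The vectors $\mathbf a(t)$ are i.i.d. with law $f_{\mathbf a}$ and mean $\boldsymbol\lambda\neq0$. Their coordinates may be dependent.

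In algorithmic statements, capacities are rational, and $f_{\mathbf a}$ is an explicit list of rational vectors with rational probabilities.

### C. Queuing System

Let $x_{ij}^{(l)}(t)$ be the lifetime-$l$ flow on $(i,j)$. Write $x_{i\to}^{(l)}$ and $x_{\to i}^{(l)}$ for the total flows out of and into $i$. Starting from an empty network, the queues at $i\neq d$ evolve as

$$Q_i^{(l)}(t+1)=Q_i^{(l+1)}(t)-x_{i\to}^{(l+1)}(t)+x_{\to i}^{(l+1)}(t)+a_i^{(l)}(t+1).$$

Traffic that reaches $d$ is delivered, and other traffic is lost when its lifetime reaches zero. Thus lifetime $l$ allows at most $l$ further links. Dropping traffic is equivalent to holding it until it expires.

To trace traffic back to its origin, we let each queue serve its constituents proportionally, or in a fixed order for whole packets.

## III. Problem Formulation

### A. Admissible Policy Space

A policy is admissible if, in every slot,

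$$x_{ij}^{(l)}(t)\ge0,\qquad \sum_l x_{ij}^{(l)}(t)\le C_{ij},\qquad x_{i\to}^{(l)}(t)\le Q_i^{(l)}(t).$$

It may use $f_{\mathbf a}$, all past and current arrivals, and private randomness. Its *reliability* is

$$\limsup_{T\to\infty}\frac1{T\|\boldsymbol\lambda\|_1}\sum_{t=1}^T\mathbb E\,x_{\to d}(t).$$

For a bounded process $X(t)$, we write $\overline X$ for the long-run average of $\mathbb EX(t)$. We take it along a sequence of horizons that attains this limit superior and along which the averages in question converge.

### B. Network Stability Region

**Definition 1** ([1]). The *delay-constrained stability region* $\Lambda_0$ consists of the pairs $(f_{\mathbf a},\gamma)$ for which some admissible policy has reliability at least $\gamma$. Problem $\mathscr P_0$ asks for such a policy with the least average cost.

Let $\gamma^\star$ be the supremum of achievable reliabilities. Let $\gamma_T$ be the largest expected fraction of traffic delivered when arrivals occur only in slots $1,\dots,T$. The following truncation bound is standard.

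**Proposition 1.** We have $\frac{T}{T+L-1}\gamma_T\le\gamma^\star\le\gamma_T$, and $\gamma^\star$ is attained.

*Proof.* Restrict any policy to the traffic born in $T$ consecutive slots, and simulate all other arrivals privately. This gives a policy for the truncated problem, proving the upper bound. For the lower bound, use frames of $T+L-1$ slots and drop the arrivals in the last $L-1$ slots of each. Successive frames with $T=1,2,\dots$ attain $\gamma^\star$. ∎

For divisible traffic, $\gamma_T$ is the value of a linear program with one flow vector per arrival history. Hence, for fixed $L$ and $\epsilon$, one can compute $\gamma^\star$ within $\epsilon$ in polynomial time.

### C. The Membership Problem

**Theorem 1.** Fix $L\ge1$ and a rational $\gamma\in(0,1]$. Consider deciding whether $(f_{\mathbf a},\gamma)\in\Lambda_0$, given a network and an arrival law with lifetimes at most $L$.

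1. If $L=1$ or $(L,\gamma)=(2,1)$, the problem is solvable in polynomial time in both traffic models.
2. In every other case, it is undecidable for divisible traffic. This holds for one fixed network and arrival laws of bounded support size.
3. In the cases of part 2, it is EXPTIME-complete for whole packets.

Part 1 is proved in Section IV, and parts 2 and 3 in Section VI.

**Remark 1.** Regard the arrival vectors and their probabilities as coordinates. The region of the network in part 2 is then not described by any finite system of polynomial inequalities with rational coefficients, even with auxiliary variables. Tarski's decision procedure would otherwise decide membership. In particular, the linear program of [1, Theorem 1] has no counterpart under peak capacities.

## IV. The Tractable Cases

Put $C_i=C_{id}$, where absent links have capacity zero. For $L=1$, clearly

$$\gamma^\star=\frac1{\|\boldsymbol\lambda\|_1}\sum_i\mathbb E\min\{a_i^{(1)},C_i\}.$$

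For $L=2$, let $A_i$ be the largest possible value of $a_i^{(1)}$. Below, $x_{ii}$ denotes traffic that waits at $i$.

**Proposition 2.** For $L=2$, we have $(f_{\mathbf a},1)\in\Lambda_0$ if and only if $A_i\le C_i$ for all $i$ and, for each $\mathbf a$ in the support, there are $x_{ij}\ge0$, indexed by $i,j\neq d$, with

$$x_{ij}\le C_{ij}\ \ (i\ne j),\qquad \sum_jx_{ij}=\big[a_i^{(1)}+a_i^{(2)}-A_i\big]^+,\qquad \sum_ix_{ij}\le C_j-A_j. \tag{1}$$

*Proof.* For sufficiency, place lifetime-2 arrivals according to (1), and send everything else directly to $d$. Node $i$ then carries over at most $C_i-A_i$ from the preceding slot. It sends at most $A_i$ of its new traffic directly, so nothing is lost. Since (1) is a transportation problem, it has an integral solution whenever it is feasible and its data are integral.

For necessity, Proposition 1 gives, for every $T$, a policy that loses nothing on any arrival sequence of length $T$. Hence $A_j\le C_j$. Moreover, the traffic carried over at $j$ is at most $C_j-A_j$, since the next slot may bring $A_j$ urgent units.

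Run this policy on the constant sequence $\mathbf a$, average over time, and take a limit point as $T\to\infty$. We obtain flows $x_{ij}$ within the link capacities such that

$$q_j:=\sum_ix_{ij}\le C_j-A_j,\qquad q_i+a_i^{(1)}+a_i^{(2)}-\sum_jx_{ij}\le C_i .$$

Increase each $x_{ii}$ by $C_i-A_i-q_i$. The column constraints of (1) still hold, and each row sum is now at least its required value. Decreasing entries gives (1). ∎

This proves Theorem 1(1). The proof works because displaced traffic can always wait. The constructions below make waiting either fatal or strictly wasteful.

## V. The Register Network

### A. Constraint Systems

**Definition 2.** A *constraint system* has a finite alphabet $\Sigma$, an additional restart letter $\#$, variables $z_1,\dots,z_n$, and $R$ constraints.

A *current literal* is $z_j(t)$ or $1-z_j(t)$. A *previous literal* is $z_j(t-1)$ or $1-z_j(t-1)$. Constraint $c$ has a set $S_c$ of $m_c\ge1$ literals and a rational bound $b_c(\sigma)\in[0,m_c]$ for each letter $\sigma$. When the current letter is $\xi(t)$, it requires

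$$\text{sum of the literals in }S_c\ \le\ b_c(\xi(t)). \tag{2}$$

If $S_c$ contains a previous literal, then $b_c(\#)=m_c$. Different letters have different bound vectors.

The letters $\xi(0)=\#$ and $\xi(1),\xi(2),\dots\in\Sigma$ are revealed in order. A *strategy* chooses $z(t)\in[0,1]^n$ after seeing $\xi(t)$. A *solution* is a strategy that satisfies (2) for every letter sequence. For whole packets, the bounds are integers and $z(t)\in\{0,1\}^n$.

We use three conventions.

- A constraint is imposed on selected letters only by setting $b_c=m_c$ on the others.
- Bound vectors are made distinct by adding, for each letter, a variable forced to equal one on that letter.
- Any linear inequality with integer coefficients that is satisfiable in the unit cube can be put in the form (2). Use one copy of a variable per unit of its coefficient, and complementary literals for negative terms. Tie the copies together on all letters by constraints $z+(1-z')\le1$ in both directions.

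Let $V(t)$ be the sum, over all constraints, of the amounts by which (2) is violated. Let $\omega_k$ be the minimum of $\mathbb E\sum_{t=0}^kV(t)$ over strategies when the letters are independent and uniform on $\Sigma$. By compactness, a system has no solution if and only if $\omega_k>0$ for some $k$.

### B. Construction

Fix a system and a rational $\theta\in(0,1/2]$. We construct networks $\mathcal N_2$ and $\mathcal N_3$, with $L=2$ and $L=3$ respectively, on a common skeleton.

The skeleton has the following *registers*:

- a node $v$ of size 1 for each of the $2n$ current literals;
- a node $v'$ of size 1 for the corresponding previous literal;
- a *flag* $g_c$ of size $m_c$ for each constraint;
- a *test register* $u$ of size $4n$.

We identify literals with their registers. Each register $w$ has an *outlet*, a link whose capacity is its size $\kappa_w$. There are also links $v\to v'$, and links $w\to u$ for all registers $w\ne u$.

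An *input node* $s_j$ has links to the two current registers of $z_j$. Each flag has its own input node, and $u$ has an input node $s_u$. Links with unspecified capacity have a capacity large enough never to bind.

Each slot independently has one of the following types.

| Type | Probability | Letter $\xi(t)$ | Born at $s_u$ | Born at registers |
|---|---|---|---|---|
| step $\sigma\in\Sigma$ | $(1-\theta)/\lvert\Sigma\rvert$ | $\sigma$ | $4n$ | 1 at each current register |
| test $c$ | $\theta/(2R)$ | $\#$ | $4n-m_c$ | $\kappa_w$ at each $w\in S_c\cup\{g_c\}$ |
| pause | $\theta/2$ | $\#$ | 0 | none |

In every slot, one unit is also born at each $s_j$, and $m_c-b_c(\xi(t))$ units are born at the input of each flag $g_c$. All this traffic has lifetime $L$. The arrival vector reveals the slot type.

**Network $\mathcal N_2$.** Every outlet leads to $d$. In a pause, each register $w\ne u$ also receives $\kappa_w$ units with lifetime 1.

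**Network $\mathcal N_3$.** The outlets of current registers and flags lead to a hub $h_1$. Those of previous registers lead to $h_2$, and that of $u$ leads to $h_3$. Add the following links:

- $(h_1,d)$, of capacity $n+\sum_cm_c$;
- $(h_2,d)$, of capacity $n$;
- $(h_1,h_3)$, $(h_2,h_3)$ and $(h_3,d)$.

Each of $h_1,h_2$ is also fed by a private two-link path, at whose start *filler traffic* of lifetime 3 is born. The amount for $h_1$ is $\sum_cb_c(\xi(t))$. The amount for $h_2$ is $n$ if $\xi(t)=\#$, and zero otherwise.

In both networks, at most $18nR$ units are born per slot.

### C. Physical Interpretation

The controller writes $z_j(t)$ by splitting the unit at $s_j$ between two registers. The *content* $q_w(t)$ of a register is the traffic placed there in the preceding slot. It must leave through the outlet immediately.

If $\kappa_w$ fresh units are born at $w$, then exactly $q_w(t)$ of them do not fit through the outlet. Their amount records the old value, although they are new traffic. In this way a number survives much longer than any packet.

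In a step, $u$ is full, so displaced traffic moves from $v$ to $v'$. In test $c$, it moves to $u$, where it fits only if constraint $c$ held in the preceding slot. The controller cannot foresee the next test, so it must satisfy every constraint.

### D. Connection Between the System and the Network

Put $\gamma_0=1$ for $\mathcal N_3$. For $\mathcal N_2$, put $\gamma_0=1-\beta/\|\boldsymbol\lambda\|_1$, where

$$\beta=\frac\theta2\Big[(2-\theta)n+\sum_c\mathbb E\big(m_c-b_c(\xi(t))\big)\Big].$$

**Proposition 3.** The following hold in both traffic models.

1. If the system has a solution, then $\gamma^\star\ge\gamma_0$ in both networks. In $\mathcal N_3$, some policy loses nothing on any arrival sequence.
2. In both networks and for every $k$,
$$\gamma^\star\le\gamma_0-\frac{\theta^3(1-\theta)^k\,\omega_k}{2160\,n^2R^2}.$$
3. Suppose a deterministic policy in $\mathcal N_3$ loses nothing on any arrival sequence. Then its splits at the nodes $s_j$, on sequences consisting of a pause followed by steps, form a solution.

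*Proof.* See Appendix A. ∎

Consequently, $(f_{\mathbf a},\gamma_0)\in\Lambda_0$ if and only if the system has a solution.

**Remark 2.** The threshold $\gamma_0$ can be moved to any rational $\gamma\in(0,1)$. Choose an integer $B$ that is at least $\gamma/(1-\gamma)$ times an upper bound on the arrivals per slot. Add a node that receives $B$ units per slot and has a private link of capacity $B$ to $d$. Add also an isolated node with mean arrival

$$(\gamma_0\|\boldsymbol\lambda\|_1+B)/\gamma-\|\boldsymbol\lambda\|_1-B\ \ge\ 0 .$$

The enlarged network supports $\gamma$ exactly when the original supports $\gamma_0$. For whole packets, realize this mean by an independent integer source with at most two values.

## VI. Hardness of the Peak-Constrained Problem

Throughout this section, $\theta=1/2$. For $\gamma<1$ and $L\ge2$, we use $\mathcal N_2$ with Remark 2. For $\gamma=1$ and $L\ge3$, we use $\mathcal N_3$.

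### A. Divisible Traffic

We use the Davis–Putnam–Robinson–Matiyasevich theorem [17]: for every computably enumerable set $\mathcal A\subseteq\mathbb N$, there is an integer polynomial $P$ such that

$$e\in\mathcal A\iff P(e,x)=0\ \text{ for some }x\in\mathbb N^k .$$

*Proof of Theorem 1(2).* Choose an undecidable such set $\mathcal A$, and let $D\ge\deg P^2$. Let $\mathbf m(e,x)$ be the vector of all monomials of total degree at most $D$, including the constant monomial.

By the binomial theorem, incrementing $x_i$ multiplies $\mathbf m$ by a nonnegative integer matrix $M_i$ whose row sums are at most $2^D$. For a polynomial $F$ of degree at most $D$, let $F[z]$ be the linear form with the same coefficients, so that $F[\mathbf m(e,x)]=F(e,x)$.

Define a system $\mathcal S_e$ over $\Sigma=\{1,\dots,k\}$ by

$$\begin{aligned}
&z(t)=(e+1)^{-D}\,\mathbf m(e,0) &&\text{on }\#,\\
&2^Dz(t)=M_i\,z(t-1) &&\text{on letter } i,\\
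&(P^2-1)[z(t)]\ge0 &&\text{on every letter.}
\end{aligned}$$

The first two lines force

$$z(t)=2^{-Dt}(e+1)^{-D}\,\mathbf m(e,x),$$

where $x_i$ counts the occurrences of letter $i$. This vector lies in the unit cube. The third line therefore holds for all letter sequences exactly when $P(e,\cdot)$ has no zero in $\mathbb N^k$.

Thus $\mathcal S_e$ has a solution if and only if $e\notin\mathcal A$. Only the bounds $b_c(\#)$ depend on $e$. They affect the arrival amounts, but not the graph, the capacities or the slot probabilities. Proposition 3 completes the proof. ∎

**Corollary 1.** Let $L=3$ and $\gamma=1$, with divisible traffic. On a fixed network, it is undecidable whether a feasible instance of $\mathscr P_0$ has optimal cost zero. Hence no algorithm approximates the optimal cost within any finite factor.

*Proof.* Take $\mathcal N_3$ for $\mathcal S_e$ and give its links cost zero. From each node with exogenous arrivals, add a direct link to $d$ with cost one. Reliability one is now feasible.

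If $\mathcal S_e$ has a solution, the optimal cost is zero. Otherwise, regard traffic on the new links as lost. Proposition 3(2) bounds its rate, and hence the cost, away from zero. ∎

### B. Whole Packets

*Proof of Theorem 1(3).* With whole packets, the problem is a finite average-reward Markov decision process with at most exponentially many states and actions. Its optimal value is computable by linear programming in exponential time [19].

For hardness, every language in EXPTIME is decided by an alternating Turing machine in polynomial space [18]. We may assume that all branches halt and that each nonhalting configuration has two successors. Let halting configurations repeat forever.

Use Boolean variables for the configuration and for one choice bit, with $\Sigma=\{0,1\}$. Impose the following constraints.

- On $\#$, the configuration is the initial one.
- On a letter $\sigma\in\Sigma$, it is the successor selected by the choice bit. If the previous state is universal, that bit equals $\sigma$.
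- The rejecting state never occurs.

Transitions are local, so these conditions form a polynomial-size set of clauses. A clause of length $m$ says that its negated literals sum to at most $m-1$, which has the form (2). A Boolean solution exists exactly when the machine accepts. Proposition 3 gives a polynomial-time reduction. ∎

### C. Lossless Policies

Call a deterministic policy *lossless* if it loses nothing on any sequence of possible arrivals. Call it *computable* if an algorithm, given the arrival history and a precision, returns its flows to that precision. No bound is placed on running time or memory.

**Theorem 2.** There are a network with $L=3$ and a finitely supported integer arrival law for which, with divisible traffic, a lossless policy exists but no lossless policy is computable.

*Proof.* There are disjoint computably enumerable sets $\mathcal A,\mathcal B$ such that no decidable set contains $\mathcal A$ and avoids $\mathcal B$ [20]. Represent them by polynomials $P_{\mathcal A}$ and $P_{\mathcal B}$ in common variables $(e,x)$. Choose $D$ at least the degree of both squares.

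Use the monomial vector as above, now with alphabet $\{0,1,\dots,k\}$. On $\#$, impose $z(t)=\mathbf m(0,0)$. On letter $i$, impose $2^Dz(t)=M_iz(t-1)$, where the new matrix $M_0$ implements $(e,x)\mapsto(e+1,0)$.

Let $z_0$ be the coordinate of the constant monomial. Add a variable $y$, with $2^Dy(t)=y(t-1)$ on letters $i\ge1$. On every letter, impose

$$y\ge(1-P_{\mathcal A}^2)[z],\qquad z_0-y\ge(1-P_{\mathcal B}^2)[z].$$

Taking $y=z_0$ when the current $e$ belongs to $\mathcal A$, and $y=0$ otherwise, gives a solution. Thus $\mathcal N_3$ has a lossless policy.

Now consider any solution after $\#$ followed by $e$ zeros. Later letters can spell any $x$, while $y/z_0$ stays fixed. Hence $y\ge2^{-De}$ if $e\in\mathcal A$, and $y=0$ if $e\in\mathcal B$.

By Proposition 3(3), a computable lossless policy would let us compute this value of $y$ within $2^{-De}/3$. Comparing the result with $2^{-De}/2$ would separate $\mathcal A$ from $\mathcal B$, a contradiction. ∎

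**Remark 3.** Theorem 2 concerns the absence of any loss. The growing frames in Proposition 1 give a computable policy whose long-run loss *rate* is zero.

## VII. Extensions

### A. Approximate Reliability

Undecidability concerns points on or arbitrarily near the boundary of the region. The next theorem shows that hardness persists at an inverse-polynomial distance from it.

**Theorem 3.** Fix $L\ge2$ and either traffic model. Given an instance and an integer $N$ in unary, computing $\gamma^\star$ within $1/N$ is PSPACE-hard.

*Proof.* See Appendix B. ∎

For divisible traffic and fixed $L$, Proposition 1 gives an additive approximation scheme. Theorem 3 shows that no such scheme is fully polynomial unless P = PSPACE.

### B. Independent Sources

The register network uses correlated arrivals. For $\gamma<1$, longer lifetimes make correlation unnecessary.

**Theorem 4.** For every rational $\gamma\in(0,1)$, there is a fixed network with $L=6$ on which membership in $\Lambda_0$ is undecidable for divisible traffic, even when all arrival coordinates are independent and each is either constant or Bernoulli with mean $1/8$.

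*Proof.* See Appendix C. ∎

**Remark 4.** The restriction $\gamma<1$ is necessary. With independent coordinates, the coordinatewise maximum $\mathbf a^{\max}$ is a possible arrival vector. If $\gamma^\star=1$, Proposition 1 shows that arbitrarily long runs of $\mathbf a^{\max}$ can be served without loss. Averaging gives static flows of rate $\mathbf a^{\max}$ on paths that meet the deadlines and capacities. Conversely, scaling these flows down serves any smaller arrivals. Their existence is the linear program of [1, Theorem 1] with rate vector $\mathbf a^{\max}$.

## VIII. Conclusions

We classified membership in the peak-constrained stability region for every lifetime bound and rational reliability level. It is polynomial for $L=1$ and for $(L,\gamma)=(2,1)$. In all other cases it is EXPTIME-complete for whole packets and undecidable for divisible traffic.

These are worst-case results on specially constructed networks. They imply that efficient general guarantees for $\mathscr P_0$ must allow some slack or restrict the topology or traffic. We have not determined the smallest lifetime at which independent sources cause undecidability.

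## Appendix A: Proof of Proposition 3

### A. Operating the Network from a Solution

Apply the solution to the letters seen since the last $\#$, pretending that slot 0 carried $\#$. Split the unit at $s_j$ into $z_j(t)$ and $1-z_j(t)$, and forward all other input traffic.

At each register, send the content through the outlet. Fill the rest of the outlet with any traffic born there. Move displaced lifetime-$L$ traffic to $v'$ in a step and to $u$ in a test.

After slot $t$, current registers hold their literals, and $g_c$ holds $m_c-b_c(\xi(t))$. Previous registers hold their literals if $t>1$ is a step, and are otherwise empty. If the next slot is test $c$, then (2) shows that $u$ receives at most

$$(4n-m_c)+b_c(\xi(t))+\big(m_c-b_c(\xi(t))\big)=4n .$$

In a step it receives exactly $4n$, and in a pause nothing. Thus every content fits through its outlet.

In $\mathcal N_3$, send contents and fillers from their hubs directly to $d$. Send fresh traffic that used an outlet through $h_3$. Link $(h_1,d)$ then carries at most $n+\sum_cm_c$, and $(h_2,d)$ at most $n$. Nothing is lost.

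In $\mathcal N_2$, the only losses occur in pauses. Subsection D shows that their rate is $\beta$, which completes part 1.

### B. Inequalities for an Arbitrary Policy

Fix a policy with reliability $\gamma$. We will define contents $q_w(t)$ and a *defect* $\Delta(t)\ge0$. We will also define $z(t)\in[0,1]^n$ from the history through slot $t$; it is Boolean for whole packets. These quantities will satisfy:

- **(I1)** In every slot $t$, the content $q_v(t+1)$ of a current register is at least its literal at time $t$, minus $\Delta(t)$. Also, $q_{g_c}(t+1)\ge m_c-b_c(\xi(t))-\Delta(t)$.
- **(I2)** If $t$ is a step, then $q_{v'}(t+1)\ge q_v(t)-\Delta(t)$.
- **(I3)** If $t$ is test $c$, then $\sum_{w\in S_c\cup\{g_c\}}q_w(t)\le m_c+\Delta(t)$.
- **(I4)** $\overline\Delta\le(4/\theta)\|\boldsymbol\lambda\|_1(\gamma_0-\gamma)$.

### C. Verification for $\mathcal N_3$

Let $\Delta(t)$ be the traffic born in slot $t$ that is never delivered. Then (I4) is immediate.

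Let $z_j(t)$ be the fresh traffic that $s_j$ sends in slot $t$ to the register of $z_j$. Let $q_w(t+1)$ be the traffic born in slot $t$ that is at $w$ at the start of slot $t+1$ and is eventually delivered. Such traffic has no spare time. It uses the outlet of $w$ in slot $t+1$ and the hub's direct link to $d$ in slot $t+2$.

Input traffic can be delivered only in this way, which proves (I1). Delivered filler traffic also uses its hub's direct link in slot $t+2$.

Consider traffic born at registers in slot $t$ that does not use an outlet in that slot but is delivered. There are three possibilities.

- It waits at a current register or flag, and so uses $(h_1,d)$ in slot $t+2$. The inputs and filler assigned to that link total its capacity. Its amount is therefore at most their loss.
- It moves to $u$. In a step, its amount is at most the loss of the traffic born at $s_u$. In test $c$, it is at most $m_c$ plus that loss.
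- It moves to, or waits at, a previous register, and so uses $(h_2,d)$ in slot $t+2$. In a test, its amount is at most the loss of the filler for $h_2$.

These losses, and the loss of the register-born traffic itself, are disjoint parts of $\Delta(t)$.

In a step, at least $q_v(t)$ of the unit born at $v$ misses the outlet. The first two bounds show that at least $q_v(t)-\Delta(t)$ moves to $v'$ and is delivered. This proves (I2).

In test $c$, at least $\sum_{w\in S_c\cup\{g_c\}}q_w(t)$ fresh units miss the outlets. The three bounds together prove (I3).

### D. Verification for $\mathcal N_2$

Count as dropped immediately any traffic that expires, remains at an input node, or would exceed the size of a register. This does not change the throughput. In each slot, every unit is then delivered, dropped, or placed in a register by moving or waiting. The resulting contents satisfy $q_w\le\kappa_w$.

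Let $z_j(t)$ be the amount from $s_j$ placed in the register of $z_j$. Let $D(t)$ be the total dropped in slot $t$. Define $\Delta(t)$ as follows:

- in a step, $D(t)$ plus the traffic that waits at current registers;
- in a test, $D(t)$ plus the register-born traffic placed in registers other than $u$;
- in a pause, the input traffic that is dropped.

Then (I1) is immediate.

In a step, register $v$ has $q_v(t)+1$ units and delivers at most one. The amount it places in $u$ is at most the amount dropped at $s_u$. This gives (I2).

In test $c$, the tested registers deliver at most their total size. They place in $u$ at most $m_c$ plus the amount dropped at $s_u$. This gives (I3).

To prove (I4), put $p=\theta/2$ and assign prices

$$\pi_w=\begin{cases}p(2-\theta),&w\text{ a current register},\\ p,&w\text{ a previous register or flag},\\0,&w=u.\end{cases}$$

Let

$$\Phi(t)=\sum_w\pi_wq_w(t),\qquad B(t)=p(2-\theta)n+p\sum_c\big(m_c-b_c(\xi(t))\big).$$

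Thus $\mathbb EB(t)=\beta$. We claim that

$$D(t)+\Phi(t+1)\ \ge\ B(t)+\frac p2\Delta(t)+H(t), \tag{3}$$

where

$$H(t)=\begin{cases}p\sum_{v\text{ current}}q_v(t),&\text{in a step},\\0,&\text{in a test},\\ \sum_{w\ne u}q_w(t),&\text{in a pause}.\end{cases}$$

The left side of (3) charges 1 for a dropped unit and $\pi_w$ for a unit placed in $w$. All prices are at most $1/2$. Hence the inputs other than $s_u$ contribute at least $B(t)$ plus half of their dropped amount. The remaining traffic contributes as follows.

*Step.* The current registers and $s_u$ together have $\sum_vq_v(t)+2n+4n$ units. At most $2n$ are delivered and at most $4n$ are placed in $u$. Each remaining unit costs $p$ in a previous register, at least $3p/2$ if it waits, and 1 if dropped. These units contribute at least $H(t)$, plus $p/2$ per unit that waits or is dropped. Any other dropped unit costs 1.

*Test.* Every unit that is dropped or placed outside $u$ costs at least $p$.

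*Pause.* Each register $w\ne u$ has $q_w(t)+\kappa_w$ units of lifetime 1, so it drops at least $q_w(t)$.

This proves (3). Conditional on the history before slot $t$, the mean of $H(t)$ is

$$(1-\theta)p\sum_{v\text{ current}}q_v(t)+p\sum_{w\ne u}q_w(t)=\Phi(t).$$

Taking expectations in (3) and telescoping gives $\overline D\ge\beta+(\theta/4)\overline\Delta$, which is (I4). The policy of Subsection A has $\Delta=0$ and equality in (3), so its loss rate is exactly $\beta$.

### E. From Defects to Violations

Let $V_c(t)$ be the violation of constraint $c$ by $z$ at time $t$, and suppose slot $t+1$ is test $c$. If $\xi(t)=\#$ and $c$ contains a previous literal, then $V_c(t)=0$.

Otherwise, (I1) and (I2) bound each literal of $c$ by its register's content in slot $t+1$, plus $\Delta(t)+\Delta(t-1)$. Adding the flag inequality and using (I3) gives

$$V_c(t)\le(4n+1)\big(\Delta(t-1)+\Delta(t)+\Delta(t+1)\big). \tag{4}$$

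A lossless policy in $\mathcal N_3$ has $\Delta=0$, and any test may follow any history. This proves part 3.

In general, $V_c(t)$ is independent of the type of slot $t+1$. Multiply (4) by the indicator of test $c$, sum over $c$, and average. We get

$$\overline V\le\frac{2R}{\theta}\cdot3(4n+1)\,\overline\Delta\le\frac{30nR}{\theta}\,\overline\Delta. \tag{5}$$

A given slot starts a window consisting of $\#$ followed by $k$ steps with probability $\theta(1-\theta)^k$. Such windows are disjoint. Condition on the occurrence of a window, the history through its first slot, and the private randomness. Within the window, $z$ is then a strategy facing uniform independent letters. Therefore

$$\overline V\ge\theta(1-\theta)^k\omega_k .$$

Combining this with (5), (I4) and $\|\boldsymbol\lambda\|_1\le18nR$ proves part 2. ∎

## Appendix B: Proof of Theorem 3

### A. Arithmetization

Take a quantified Boolean formula $\mathsf Q_1x_1\cdots\mathsf Q_sx_s\,\psi$, where the clauses of $\psi$ have at most three literals. Deciding its truth is PSPACE-complete. We may assume each variable occurs at most three times: replace its occurrences by innermost existential copies joined to it in a cycle of implications.

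Write each clause as $1-\prod(1-\ell)$, with the product over its literals $\ell$. Following [16], define operators on polynomials by

$$\forall_iF=F_0F_1,\qquad \exists_iF=1-(1-F_0)(1-F_1),\qquad \mathsf R_iF=(1-x_i)F_0+x_iF_1,$$

where $F_b$ is $F$ with $x_i=b$. Their *active variable* is $x_i$. For each clause, also use the operator that multiplies by its polynomial, with an unused variable $x_0$ as active variable.

Let $O_1,\dots,O_K$ be the sequence

$$\mathsf Q_1\mathsf R_1\ \ \mathsf Q_2\mathsf R_1\mathsf R_2\ \cdots\ \mathsf Q_s\mathsf R_1\cdots\mathsf R_s,$$

followed by the clause operators. Work over $\mathbb F_p$ for a prime $p\in[6K,12K]$. Put $P_K=1$ and $P_{k-1}=O_kP_k$. Every $P_k$ has degree at most three in each variable, and $P_0$ is the truth value of the formula.

Given letters $\xi_1,\dots,\xi_K\in\mathbb F_p$, start with $r^0=0$. Obtain $r^k$ from $r^{k-1}$ by setting the active coordinate of $O_k$ to $\xi_k$. Let $\varphi_k^\star$ be the univariate polynomial obtained from $P_k$ by fixing all other coordinates according to $r^{k-1}$. Then

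$$\varphi_k^\star(\xi_k)=P_k(r^k),\qquad P_{k-1}(r^{k-1})=\Psi_k(\varphi_k^\star). \tag{6}$$

Here $\Psi_k(\varphi)$ is computed from $\varphi(0)$ and $\varphi(1)$ by the displayed formula for $O_k$. For a clause operator, it is the clause polynomial at $r^{k-1}$ times $\varphi(0)$. Thus $\Psi_k$ depends on at most three earlier letters, at positions known in advance.

### B. The Constraint System

Let $\Sigma=\mathbb F_p$. Use a variable $y_\varphi$ for each of the $p^4$ polynomials of degree at most three. On every letter, require $\sum_\varphi y_\varphi\le1$.

Use history variables $c_{i,\sigma}$ for $0\le i\le K$ and $\sigma\in\Sigma\cup\{\#\}$. Require $c_{0,\sigma}(t)\ge1$ on letter $\sigma$. On letters in $\Sigma$, require $c_{i,\sigma}(t)\ge c_{i-1,\sigma}(t-1)$ for $i\ge1$.

On $\#$, require, for every $\alpha\in\mathbb F_p$,

$$\sum_{\varphi:\Psi_1(\varphi)=\alpha}y_\varphi(t)\le\mathbf 1\{\alpha=1\}. \tag{7}$$

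For each $1\le k\le K$, consider every assignment of values to $\xi_k$ and, if $k<K$, to the letters read by $\Psi_{k+1}$. Its *guards* are $c_{k,\#}(t)$ and the variables $c_{k-i,\xi_i}(t)$ for the assigned positions $i$. There are at most five guards. Let $G$ be the sum of their complements. On letters in $\Sigma$, require

$$\sum_{\varphi:\Psi_{k+1}(\varphi)=\alpha}y_\varphi(t)-\sum_{\varphi:\varphi(\xi_k)=\alpha}y_\varphi(t-1)\le G\qquad(k<K,\ \alpha\in\mathbb F_p), \tag{8}$$

$$1-\sum_{\varphi:\varphi(\xi_K)=1}y_\varphi(t-1)\le G\qquad(k=K). \tag{9}$$

This system has polynomial size, coefficients $\pm1$ and integer bounds, so it has the form (2).

### C. The Gap

Suppose the formula is true. Let the history variables record the letters since the last $\#$, including that letter, and be zero otherwise. At time $k<K$, set $y_{\varphi_{k+1}^\star}=1$ and all other $y_\varphi$ to zero. At later times, set $y=0$.

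Constraint (7) holds because $P_0=1$. If all guards equal one, then (6) gives (8) and (9). Otherwise $G\ge1$, and they hold trivially. This is a Boolean solution.

Suppose instead that the formula is false. Take any strategy, and put $\Omega=\sum_{t=0}^KV(t)$. Each guard that describes the actual letters is at least $1-\Omega$. Hence the corresponding inequalities (8) and (9) hold with right side $6\Omega$. Define

$$\rho_k=\sum_{\varphi:\ \varphi(\xi_k)=\varphi_k^\star(\xi_k)}y_\varphi(k-1).$$

By (6)–(9),

$$y_{\varphi_1^\star}(0)\le\Omega,\qquad y_{\varphi_{k+1}^\star}(k)\le\rho_k+6\Omega\quad(k<K),\qquad 1\le\rho_K+6\Omega .$$

Both $y(k-1)$ and $\varphi_k^\star$ are determined before $\xi_k$ is drawn. Two distinct polynomials of degree at most three agree at no more than three points. Therefore

$$\mathbb E\rho_k\le\mathbb E\,y_{\varphi_k^\star}(k-1)+\frac3p\,(1+\mathbb E\Omega).$$

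Summing over $k$ gives

$$1\le6(K+1)\,\mathbb E\Omega+\tfrac12(1+\mathbb E\Omega),$$

so $\omega_K\ge1/(12K+13)$.

Apply Proposition 3 to $\mathcal N_2$ with $\theta=1/(K+1)$, for which $(1-\theta)^K\ge1/3$. True formulas give $\gamma^\star=\gamma_0$. False formulas give $\gamma^\star\le\gamma_0-1/N_0$, where $N_0$ is polynomially bounded. Accuracy $1/(3N_0)$ distinguishes the two cases. ∎

## Appendix C: Proof of Theorem 4

### A. Construction

Take the system $\mathcal S_e$ of Section VI-A. Fix a map from $\{0,1\}^r$ onto $\Sigma\cup\{\#\}$, and read each bit vector as its letter. The random sources are independent Bernoulli variables $\xi_i(t)$ and $\zeta_i(t)$ of mean $1/8$, for $1\le i\le r$. The vector $\xi(t)$ supplies the current letter.

Add variables $y_1,\dots,y_r$. For each constraint $c$ and $\sigma\in\{0,1\}^r$, form the inequality

$$\text{sum of the literals in }S_c+m_c\sum_i\chi_i^\sigma\le b_c(\sigma)+rm_c, \tag{10}$$

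where $\chi_i^\sigma=y_i(t)$ if $\sigma_i=1$, and $\chi_i^\sigma=1-y_i(t)$ otherwise. Its bound does not vary with time.

If $y=\xi$, the inequalities (10) are equivalent to the original constraint. In general, the original violation is at most that of (10) for $\sigma=\xi$, plus $m_c\sum_i|y_i-\xi_i|$.

Write each inequality (10) as a list of literals, allowing repetitions. For each $i$, add a *forcing list* containing only $1-y_i$ and a *charging list* containing only $y_i$.

A list of length $m$ has a node whose link to $d$ has capacity $m$. It receives background traffic as follows.

- For a list (10) with bound $b$, the constant amount $m-b$ is born at the node with lifetime 1.
- For a forcing list, $\xi_i(t)$ is born with lifetime 5 at the start of a private four-link path into the node.
- For a charging list, $\zeta_i(t)$ is born at the node with lifetime 1.

Each list entry $o$ has a source of one unit per slot. Its lifetime is 5 for a current literal and 6 for a previous literal. The source has links to the tails of two unit-capacity links $\varepsilon_o^+$ and $\varepsilon_o^-$, called *rails*.

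The matching rail is $+$ for a variable and $-$ for its complement. It continues by a private path to the list's node. The other rail continues by a private path to $d$. Choose their lengths so that both complete routes have exactly as many links as the lifetime. Thus literals evaluated at time $t$ use their list's link in slot $t+4$.

Order the entries of each variable cyclically. For each entry $o$, add a *coupler*, a source of one unit per slot with lifetime 4. It has links to the tails of $\varepsilon_o^+$ and $\varepsilon_{o+1}^-$.

Finally, link every rail head to a node $u$. Give $(u,d)$ capacity equal to the number of couplers. Coupler traffic can be delivered only through $u$ and without waiting. In the whole construction, only constant arrival amounts depend on $e$.

### B. Sufficiency

Given a solution, set $y=\xi$. Every source of a variable $z_j$ sends $z_j(t)$ over its positive rail and $1-z_j(t)$ over its negative rail. Each coupler sends $1-z_j(t)$ over $\varepsilon_o^+$ and $z_j(t)$ over $\varepsilon_{o+1}^-$, filling both rails.

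Loss occurs only at charging nodes, in the amounts $\xi_i(t)\zeta_i(t+4)$. The loss rate is $r/64$.

### C. Necessity

Take any policy. Call entry traffic *regular* if it is delivered along one of its two designated routes, or if it reaches a charging node without waiting. Coupler and background traffic are regular if delivered. All $\zeta$-traffic is regular by convention. Let $\Delta(t)$ be the irregular traffic born in slot $t$.

Irregular traffic is either lost or is entry traffic delivered through $u$. By the capacity of $(u,d)$, the rate of the latter is at most the couplers' loss rate. Irregular traffic therefore causes loss at rate at least $\overline\Delta/2$.

Let $Y_i(t)$ be the regular entry traffic at charging node $i$ at the start of slot $t+4$. It is independent of $\zeta_i(t+4)$, and at least $Y_i(t)\zeta_i(t+4)$ regular units are lost there. Hence

$$\text{loss rate}\ \ge\ \frac18\sum_i\overline{Y_i}+\frac12\overline\Delta. \tag{11}$$

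For each variable, including the $y_i$, define its value $z_j(t)$ as the fresh traffic that its first source sends toward the positive rail in slot $t$.

Among the traffic born in slot $t$, let $p_o^\pm$ be the regular amounts from source $o$ on its two rails. Let $\Delta_o$ and $\Delta_o'$ be the irregular amounts from that source and its coupler. Conservation and the rail capacities give

$$p_o^++p_o^-=1-\Delta_o,\qquad p_o^++p_{o+1}^-+1-\Delta_o'\le2 .$$

Consequently,

$$p_{o+1}^+\ge p_o^+-\Delta_{o+1}-\Delta_o',\qquad p_o^-\ge p_{o+1}^--\Delta_o-\Delta_o' .$$

We also have $p_1^+\ge z_j(t)-\Delta_1$ and $p_1^-\ge1-z_j(t)-\Delta_1$. Follow the cycle forward for positive rails and backward for negative rails. It follows that each entry brings its list at least the value of its literal, minus the irregular traffic of that variable's sources and couplers.

The list capacities now bound the average total violation of (10) by a constant times $\overline\Delta$.

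Let $\Delta^{(i)}(t)$ be the irregular traffic born in slot $t$ at the sources and couplers of $y_i$ and at the source $\xi_i$. These are disjoint parts of $\Delta(t)$. The forcing and charging lists give

$$y_i\ge\xi_i-\Delta^{(i)},\qquad Y_i\ge y_i-\Delta^{(i)} .$$

The first inequality implies $|y_i-\xi_i|\le y_i-\xi_i+2\Delta^{(i)}$. Hence $Y_i\ge\xi_i+|y_i-\xi_i|-3\Delta^{(i)}$, and (11) yields

$$\text{loss rate}\ \ge\ \frac r{64}+\frac18\Big(\overline\Delta+\sum_i\overline{|y_i-\xi_i|}\Big).$$

A policy with loss rate at most $r/64$ thus violates $\mathcal S_e$ at average rate zero. If $\mathcal S_e$ had no solution, some $\omega_k$ would be positive. The window argument of Appendix A would then give a positive violation rate, because every letter has positive probability.

Therefore loss rate $r/64$ is achievable exactly when $e\notin\mathcal A$. Remark 2, with constant additional sources, moves the threshold to the prescribed $\gamma$. ∎
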